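# Minimax Regret of Distributed Stochastic Bandits with Corrupted Input Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the model of Chang and Bloch, in which an agent selects $h$ out of $N$ bandit machines with $K$ arms in each of $n$ rounds, while an adversary corrupts the commands of $m=N-h$ unknown machines. Their algorithm has regret $O(\sqrt n\log^2 n)$ when the gaps and the size of the system are fixed. Without any gap assumption, we achieve regret $O\big(\sqrt{n\,[NK+m^2\log(N/m)+m\min\{m,h\}\log K]}\big)$, plus a term polylogarithmic in $n$. For large $n$, a lower bound matches this rate up to a constant whenever $K$ is bounded or $\min\{m,h\}\le N^{0.99}$, and up to a factor $O(\sqrt{\log\min\{K,N\}})$ in all cases. General semi-bandit bounds give $\sqrt{hNKn}$, which can be polynomially larger. We show that this larger rate is unavoidable for machines that learn only from their own rewards.**

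## I. Introduction

A bandit player learns which arm is best by pulling arms and observing rewards, and normally trusts that the arm pulled is the arm requested. Chang and Bloch [1] introduced a distributed model without this guarantee. An agent has access to $N$ identical $K$-armed machines. An unknown set of $h$ honest machines execute their commands, and an adversary chooses the arms pulled by the other $m=N-h$. The agent selects $h$ machines in each round. The main theorem of [1] bounds the regret by $O(\sqrt n\log^2n)$, and is accompanied by a lower bound $\tilde\Omega(\sqrt n)$. The gaps between arms are assumed to be constant, and the dependence on $N$, $h$ and $K$ is left open.

We determine this dependence, exactly in most regimes. Let

$$V(x)\triangleq NK+m^2\log\frac Nm+m\min\{m,h\}\log x,\qquad V\triangleq V(K),\qquad V_-\triangleq V\Big(\min\Big\{K,\frac{2N}h\Big\}\Big).$$

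Theorems 9 and 10 show that, for $n\ge NK$ and universal constants $c,C>0$, the minimax regret satisfies

$$c\sqrt{nV_-}\;\le\;R_n^*\;\le\;C\sqrt{nV}+ChV^2\log^4n. \tag{1}$$

The three terms of $V$ are the costs of finding the best arm, of recognizing corrupted machines, and of following decoy commands that later stop working. For fixed $\delta\in(0,1)$ and large $n$, (1) gives

$$R_n^*=\begin{cases}\Theta\big(\sqrt{nN(K+h\log K)}\big)&\text{if }h\le N^{1-\delta},\\[2pt] \Theta\big(\sqrt{n(NK+m^2\log N)}\big)&\text{if }m\le N^{1-\delta}.\end{cases}$$

A gap of at most $O(\sqrt{\log\min\{K,N\}})$ remains when $K$ is unbounded and both $h$ and $m$ are $N^{1-o(1)}$. We do not close it.

**Literature Review.** The strongest applicable bounds that we know of come from neighboring problems. For $h=1$, the combiner of [2] gives $\tilde O(\sqrt{NKn})$. If the agent could choose the commands, semi-bandit algorithms over the $NK$ machine–command pairs would give $O(\sqrt{hNKn})$ [3], [4, Theorem 1]. If the best arm were known, [4, Theorem 3] would give $O(m\sqrt{n\log(N/m)})$, so the second term of $V$ has a known counterpart. The main contribution of (1) is therefore the joint dependence on $N$, $h$ and $K$. For instance, when $h=m=K$, it lowers $N^{3/2}\sqrt n$ to $N\sqrt{n\log N}$.

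Collaborative learning with dishonest participants is studied in [5]–[8]. These works measure the cost to the honest participants, whereas our agent also pays for every corrupted machine it selects. Work on reward corruption, such as [9], gives bounds that grow with the total corruption, which is unrestricted here.

We borrow several ideas. The rule of exploring or imitating at random comes from [5]. Robust elimination with an honest majority appears in [8], and our halving schedule is modeled on median elimination [10]. Learning against a known reward level is studied in [11], [12], and noisy binary search in [13]. Signaling through the actions of a bandit game is used in [14].

## II. Problem Formulation

**Distributed stochastic bandit model.** Each of the $N$ machines has arms $\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$. Arm $k$ gives Bernoulli rewards with unknown mean $\mu_k$. Let $k^*$ be a best arm and $\mu^*$ its mean. The set $\mathcal H$ of honest machines is fixed and unknown. Its size $h\in[1;N-1]$ and the horizon $n$ are known.

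In round $t$, the agent selects a set $\mathcal S_t$ of $h$ machines on the basis of all past commands and rewards. Each selected machine $i$ computes a command $A_t^{(i)}\in\mathcal K$ from $t$ and its own past commands and rewards. An honest machine pulls arm $A_t^{(i)}$, and a corrupted machine pulls an arm chosen by the adversary. Given the past and the arms pulled, the rewards $X_t^{(i)}$ are independent. The agent observes the commands and rewards, but not the arms pulled. Policies may be randomized.

Our upper bounds allow the adversary to use the entire past and all current commands. They therefore cover both the corrupted and the defective machines of [1]. Our lower bounds use attacks that depend only on $t$ and the machine's current command, which are admissible in [1].

**Objective.** The regret and the minimax regret are

$$R_n\triangleq\mathbb E\sum_{t=1}^n\sum_{i\in\mathcal S_t}\big(\mu^*-X_t^{(i)}\big),\qquad R_n^*\triangleq\inf_{\text{policies}}\ \sup_{\mu,\ \mathcal H,\ \text{attack}}R_n.$$

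For fixed policies and attack, $R_n$ is continuous in $\mu$. Requiring distinct means, as in [1], thus leaves $R_n^*$ unchanged.

**Definition 1** (Clock-free policy)**.** *A local policy is clock-free if it uses the machine's own sequence of commands and rewards, and possibly private randomness, but not the round number $t$.*

The CT-UCB policy of [1] is clock-free, although the model does not require this.

**Notation.** Logarithms are natural unless indicated, and $x_+=\max\{x,0\}$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. We use the following standard consequence of Hoeffding's lemma and Ville's inequality.

**Lemma 2.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to $(\mathcal F_j)$, and let $M_j=\sum_{l\le j}(\mathbb E[Y_l\mid\mathcal F_{l-1}]-Y_l)$. For $x,y>0$,*

$$\mathbb P\Big(\max_{j\le\ell}M_j\ge x\Big)\le e^{-2x^2/\ell},\qquad \mathbb P(\exists j:\ M_j\ge x+yj)\le e^{-8xy}.$$

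*The same bounds hold for $-M_j$.*

## III. Regret Upper Bounds

### A. Clock-Free Machines

We begin with a benchmark. A command that has been used $j$ times on a machine, with total reward $x$, gets the index $(x+b)/j$, which is infinite for $j=0$. Bonuses of this shape appear in [15]. Each machine issues its command of largest index, and the agent selects the $h$ machines whose largest indices are highest.

**Proposition 3.** *With $b=\sqrt{hn\log(eh)/(8NK)}$, these policies satisfy $R_n\le\sqrt{hNKn\log(eh)/2}+NK$.*

*Proof.* Let $Z\ge0$ be the largest amount by which the index of $k^*$ on an honest machine ever falls below $\mu^*$. Lemma 2 gives $\mathbb P(Z>z)\le he^{-8bz}$, so $\mathbb EZ\le\log(eh)/(8b)$. Every command issued has index at least $\mu^*-Z$. Consider the last use of a machine–command pair that had $j$ earlier uses. The sum of $\mu^*-X$ over all uses of that pair is at most $jZ+b+1$. Hence $R_n\le hn\,\mathbb EZ+NK(b+1)$. □

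Theorem 12 shows that clock-free policies cannot do much better. To go further, we use the selection signals to control the commands. A *configuration* is a set of $h$ machines together with a command for each.

**Lemma 4.** *Let each machine's command be the number of rounds in which it has been idle, modulo $K$. Then the agent can reach any configuration after at most $hK$ rounds, and can keep it indefinitely.*

*Proof.* This policy is admissible, since it uses only $t$ and the machine's number of past pulls. Let $\mathcal S$ be the desired set, and fix $i_0\notin\mathcal S$. For each $i\in\mathcal S$ in turn, select $(\mathcal S\setminus\{i\})\cup\{i_0\}$ until the counter of $i$ has the desired residue. This takes fewer than $K$ rounds and leaves the other counters in $\mathcal S$ unchanged. No counter in $\mathcal S$ changes while $\mathcal S$ is selected. □

From now on the agent chooses configurations directly. The rounds needed to change them are charged in the proof of Theorem 9.

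### B. Known Target Reward

Fix a target $\theta\in[0,1]$ and an integer $L\ge V^2$. The *shortfall* after $t$ rounds is

$$D_t\triangleq\sum_{t'\le t}\sum_{i\in\mathcal S_{t'}}\big(\theta-X_{t'}^{(i)}\big).$$

Our goal is to keep $D_t\lesssim\sqrt{VL}$ for $L$ rounds when $\theta\le\mu^*$. Define

$$U\triangleq K/h+\log K,\qquad \alpha\triangleq\min\{1/100,\ m/h\}.$$

Note that $U\le2K$ and $\alpha h\le\min\{m,h\}$.

We first find a *committee* of $h$ machines, at most $\alpha h$ of which are corrupted. If $m\le h/100$, any $h$ machines will do. Otherwise we use Algorithm 1, with $G=\lceil12000\,U\rceil$ and $b=\sqrt{hL/(NG)}$.

> **Algorithm 1: Screening**
>
> 1. Place $h$ machines in $h$ slots, with arbitrary commands. Start a *trial* in each slot in turn.
> 2. To start a trial, toss a fair coin. On heads, draw the slot's command uniformly from $\mathcal K$. On tails, copy the command of a uniformly random slot.
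> 3. In each round, play the slots. A trial *fails* when the sum of $\theta-1/b-X$ over its pulls exceeds $b$. Handle failures one at a time:
>    - If this is the machine's $G$th failure, dismiss it and put an unused machine in its slot.
>    - If $m$ machines have been dismissed, return the machines in the slots as the committee. Otherwise start a new trial in this slot.

**Outline of Algorithm 1:** An honest machine that receives $k^*$ is likely to keep it forever, and other slots then copy it. Honest machines therefore fail only $O(hU)$ times in total. The adversary can prolong the screening only by delivering rewards close to the target.

**Lemma 5.** *Assume $m>h/100$ and $\theta\le\mu^*$. During the first $L$ rounds of Algorithm 1, $D_t\lesssim\sqrt{VL}$. The probability that it returns a committee with more than $\alpha h$ corrupted machines is at most $1/20$.*

*Proof.* There are at most $NG$ trials, so

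$$D_t\le NG(b+1)+hL/b=2\sqrt{hNGL}+NG.$$

Since $m>h/100$, we have $hNG\lesssim NK+hN\log K\lesssim V$. As $L\ge V$, the first claim follows.

Call a trial *permanent* if its machine is honest, its command is $k^*$, and it would never fail if continued forever. For the analysis, reveal the entire reward sequence of each trial on an honest machine when that trial starts.

Suppose that $j$ permanent trials have started. They occupy $j$ slots, so the next trial on an honest machine receives $k^*$ with conditional probability at least $\frac12(1/K+j/h)$. By Lemma 2, it is then permanent with probability at least $1-e^{-8}$. No trial starts once $j=h$. The number $Y$ of trials on honest machines therefore satisfies

$$\mathbb EY\le\sum_{j=0}^{h-1}\frac3{1/K+j/h}\le3K+3h\log(1+K)\le6hU.$$

When a committee is returned, exactly $m$ machines have been dismissed. Its number of corrupted machines thus equals the number of honest machines dismissed, which is at most $Y/G$. Markov's inequality gives $\mathbb P(Y/G>h/100)\le1/20$. □

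Committee members that perform badly will be expelled, and their places taken by *fillers*.

**Filler rule:** Before round $t$ we are given a number $\vartheta_t\le1$, an arm $k_t$, and a set $\mathcal B_t$ of at most $h$ machines that must be selected. Each machine has a *level*, initially $0$. The fillers are the $h-|\mathcal B_t|$ machines of lowest level outside $\mathcal B_t$, with ties broken by index. They receive the command $k_t$. With $d=\sqrt{hL/N}$, put

$$\tau_0=0,\quad d_0=\sqrt{\tfrac L2\log\tfrac Nm},\qquad \tau_z=2^z/d,\quad d_z=2^{-z}d\quad(z\ge1).$$

A machine moves from level $z$ to level $z+1$ when the sum of $\vartheta_t-\tau_z-X$ over its pulls as a filler at level $z$ exceeds $d_z$.

**Lemma 6.** *Run the filler rule for $L$ rounds, stopping before the first round in which $\mu_{k_t}<\vartheta_t$. With probability at least $0.95$, the running sum of $\vartheta_t-X$ over the pulls of corrupted fillers stays $\lesssim\sqrt{VL}$.*

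*Proof.* By Lemma 2, an honest machine leaves level $0$ with probability at most $m/N$. Having reached a level $z\ge1$, it leaves that level with conditional probability at most $e^{-8}$. Its final level $Z_i$ thus satisfies

$$\mathbb E\tau_{Z_i}\le\frac mN\sum_{z\ge1}e^{-8(z-1)}\frac{2^z}d\le\frac{3m}{Nd}.$$

In each round, there are as many idle honest machines as selected corrupted machines, and no idle machine has a lower level than a filler. The values $\tau_z$ of the corrupted fillers therefore add up to at most $\sum_{i\in\mathcal H}\tau_{Z_i}$.

For one machine, the sum of $\vartheta_t-\tau_z-X$ at level $z$ is at most $d_z+1$. For $z\ge1$, this is at most $2d_z$ if $\tau_z<1$, and the sum is nonpositive if $\tau_z\ge1$. The sum in the statement is hence always at most

$$m(d_0+1+2d)+L\sum_{i\in\mathcal H}\tau_{Z_i}.$$

The expectation of this bound is at most $m(d_0+1+5d)$, which is $\lesssim\sqrt{VL}$ because $h/N\le\log(N/m)$. Markov's inequality completes the proof. □

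The committee looks for a good arm by voting. Let

$$\beta\triangleq\min\Big\{\frac16,\ 16\alpha+\sqrt{\frac K{hU}}\Big\},\qquad w\triangleq C_0\sqrt{L\big(U+\log(1/\alpha)\big)},$$

where the universal constant $C_0$ is chosen below. Let $r_1$ be the least positive integer with $\beta2^{r_1}\ge\sqrt{L/U}$. For phase $r$, set

$$\gamma_r=2^{-r},\qquad \theta_r=\theta-2\gamma_r,\qquad j_r=r_1-r+1,$$

and let $\ell_r$ be the least odd integer that is at least $512\beta^2/\gamma_r^2$.

A member *tests* arm $k$ in phase $r$ by using the command $k$ for $\ell_r$ rounds. The agent turns each reward $X$ into a random bit of mean $\frac12+\frac14(X-\theta+\gamma_r/2)$. The member's *vote* on $k$ is $+1$ if most of these bits are $1$ and the member has not been expelled by the end of the test. Otherwise it is $-1$.

> **Algorithm 2: Voting**
>
> Start with the active set $\mathcal A=\mathcal K$ and an arbitrary arm as *leader*. Each phase $r=1,\dots,r_1$ consists of *ballots* $q=1,2,\dots$, as follows.
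>
> 1. Set $g=24j_rq/\beta^2$, $u=\lceil|\mathcal A|g/h\rceil$ and $p=g/(uh)\le1/|\mathcal A|$.
> 2. Play $u$ *batches* of $\ell_r$ rounds. In each batch, each of the $h$ original members is independently assigned at most one arm to test, each $k\in\mathcal A$ with probability $p$. Members with no test use the leader. An expelled member does not carry out its test and votes $-1$.
> 3. Remove from $\mathcal A$ every arm whose votes in this ballot sum to at most $0$. If $\mathcal A$ is empty, give up and keep the current configuration.
> 4. If $|\mathcal A|>K2^{-q}$, draw a new leader uniformly from $\mathcal A$ and end the phase.
>
> In the final phase $r_1+1$, all remaining members use the leader.
>
> In every round of phase $r$, the remaining members form $\mathcal B_t$. The filler rule is applied with $\vartheta_t=\theta_r$ and with the leader as $k_t$. Each remaining member adds $\theta_r-X$ to its *account*, which starts at $0$ and is never reset. A member is expelled when its account exceeds $w$.

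**Lemma 7.** *Assume that $\theta\le\mu^*$ and that at most $\alpha h$ members of the committee are corrupted. With probability at least $0.9$, $D_t\lesssim\sqrt{VL}$ throughout the first $L$ rounds of Algorithm 2.*

*Proof. Step 1: parameters.* Since $K/(hU)\le1$ and $\alpha^2h^2U\le V$,

$$\beta\ge16\alpha,\qquad K/\beta^2\le36hU,\qquad h\beta\sqrt{UL}\lesssim\sqrt{VL}. \tag{2}$$

Ballot $q$ starts with $1\le|\mathcal A|\le K2^{1-q}$. The number of batches in phase $r$ is therefore at most

$$1+\log_2K+\sum_{q\ge1}\frac{24Kj_rq\,2^{1-q}}{h\beta^2}\lesssim j_rU. \tag{3}$$

The definition of $r_1$ gives $2^{r_1}\le2\sqrt{L/U}/\beta\le12L$. Also, $\beta\sqrt{L/U}\ge\sqrt{L/(144hK)}\ge L^{1/4}/12$. Consequently,

$$\Sigma\triangleq\sum_{r\le r_1}j_r\gamma_r\ell_r\lesssim r_1+\beta^22^{r_1}\lesssim\beta\sqrt{L/U}. \tag{4}$$

*Step 2: single votes.* For $\ell=2v+1$, let $f(x)$ be the probability that most of $\ell$ independent bits of mean $\frac12+x$ are $1$. For $0\le x\le1/(2\sqrt\ell)$,

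$$f'(x)=\ell\binom{2v}v4^{-v}(1-4x^2)^v\ge\ell\cdot\frac1{\sqrt{2\ell}}\cdot\frac12=\sqrt{\ell/8}.$$

With $\ell=\ell_r$, the point $x=\beta\sqrt{8/\ell_r}$ lies in this range and is at most $\gamma_r/8$. Hence $f(\gamma_r/8)\ge\frac12+\beta$.

Call arm $k$ *poor in phase $r$* if $\mu_k<\theta-\gamma_r$. Ignoring expulsion, an honest vote on a poor arm is $-1$ with probability at least $\frac12+\beta$. Likewise, an honest vote on $k^*$ is $+1$ with probability at least $\frac12+\beta$.

We combine votes as follows. Suppose that $\xi_1,\dots,\xi_h\in\{-1,0,1\}$ are independent, each is nonzero with probability $p$, and $\sum_i\mathbb E\xi_i\ge hp\beta$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E\exp\Big(-\frac\beta2\sum_i\xi_i\Big)\le e^{-hp\beta^2/4}. \tag{5}$$

*Step 3: poor arms.* Fix an active poor arm. Its vote total can only increase if we ignore the expulsion of honest members and count all corrupted votes as $+1$. Given the past, the modified votes in a batch are independent, and their total has mean at most $hp(-2\beta(1-\alpha)+\alpha)\le-hp\beta$. Apply (5) to their negatives in each of the $u$ batches. The arm survives ballot $q$ of phase $r$ with conditional probability at most

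$$e^{-uhp\beta^2/4}=e^{-6j_rq}. \tag{6}$$

A leader drawn after ballot $q$ is uniform among more than $K2^{-q}$ arms. The probability of ever drawing a poor leader is thus at most $\sum_{j,q\ge1}2^qe^{-6jq}<0.01$. Let $\mathcal E$ be the complementary event. Since $\theta_1\le0$ and $\theta_{r+1}=\theta-\gamma_r$, on $\mathcal E$ the leader used in each phase $r$ has mean at least $\theta_r$.

Let $F_i$ be the sum of $\ell_r(\theta_r-\mu_k)_+$ over all tests assigned to member $i$, where $k$ is the arm tested and $r$ the phase. Put $F=\sum_iF_i$. An arm that first becomes poor in phase $r_0$ contributes only in phases $r\ge r_0$, and satisfies $\theta-\mu_k\le2^{r-r_0+1}\gamma_r$. By (6), it takes part in ballot $q$ of phase $r$ with probability at most $e^{-6(r-r_0+q-1)}$. It then receives at most $g$ tests in expectation. Using (2) and (4),

$$\mathbb EF\le K\sum_{r\le r_1}\sum_{q\ge1}2\gamma_re^{-6(q-1)}\frac{24j_rq}{\beta^2}\ell_r\lesssim hU\Sigma\lesssim h\beta\sqrt{UL}. \tag{7}$$

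The constants in (7) do not depend on $C_0$.

*Step 4: accounts.* Call an honest member *flagged* once its account has exceeded $w/2$. On $\mathcal E$, its account is at most $F_i$ plus a martingale of the form in Lemma 2. The expected number of flagged members, counted on $\mathcal E$, is therefore at most

$$4\,\mathbb EF/w+he^{-w^2/(8L)}.$$

By (7) and $\beta\ge16\alpha$, we can fix $C_0\ge2$ so that this is at most $\beta h/800$. The probability that $\mathcal E$ holds and more than $\beta h/8$ members are ever flagged is then at most $0.01$.

*Step 5: the best arm.* Consider a batch that ends within $L$ rounds and starts with $k^*$ active and at most $\beta h/8$ flagged members. An unflagged honest member that tests $k^*$ is expelled during the batch with probability at most $e^{-w^2/(2L)}\le\alpha$. It therefore votes $+1$ with probability at least $\frac12+\beta-\alpha$.

Count the votes of flagged and corrupted members as $-1$. These members form a fraction at most $3\beta/16\le1/32$ of the committee. The resulting votes are conditionally independent, and their total has mean at least

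$$hp\Big(\frac{31}{32}\cdot2(\beta-\alpha)-\frac{3\beta}{16}\Big)\ge hp\beta.$$

Apply (5) batch by batch. The probability that $k^*$ is removed while at most $\beta h/8$ members are flagged is at most $\sum_{j,q\ge1}e^{-6jq}<0.01$. Thus, with probability at least $0.96$, the event $\mathcal E$ holds, the algorithm never gives up, and $F\le100\,\mathbb EF$.

*Step 6: the shortfall.* On this event, write $\theta-X=2\gamma_r+(\theta_r-X)$ for each pull in phase $r$. By (2)–(4), the terms $2\gamma_r$ add up to $\lesssim hU\Sigma+hL\gamma_{r_1}\lesssim\sqrt{VL}$. The terms $\theta_r-X$ fall into three groups.

- Honest pulls contribute at most $F$ plus a martingale with at most $hL$ increments. The martingale stays below $\sqrt{2hL}$ except with probability $e^{-4}<0.02$, and below $2\sqrt{hL}$ except with probability $e^{-8}<0.01$. We use the latter bound.
- Corrupted members contribute at most $\alpha h(w+1)$ up to their expulsion. This is $\lesssim\sqrt{VL}$, because $\alpha^2h^2U\le V$ and $\alpha^2h^2\log(1/\alpha)\lesssim V$. Indeed, the last quantity equals $m^2\log(h/m)$ if $\alpha=m/h$, and is at most $\min\{m,h\}^2\log100$ otherwise.
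- Corrupted fillers contribute $\lesssim\sqrt{VL}$ except with probability $0.05$, by Lemma 6.

The failure probabilities add up to at most $0.1$. □

Let $\mathrm{Target}(\theta,L)$ be the procedure that forms a committee and then runs Algorithm 2, stopping after $L$ rounds in total.

**Corollary 8.** *There is a universal constant $C_1\ge1$ such that, for every attack and every $\theta\le\mu^*$, $\mathrm{Target}(\theta,L)$ satisfies*

$$\mathbb P\Big(\max_{t\le L}D_t\le C_1\sqrt{VL}\Big)\ge\frac34.$$

*For every $\theta\in[0,1]$, it changes configuration $\lesssim V\log^2L$ times.*

*Proof.* The first claim follows from Lemmas 5 and 7. A configuration changes only at a new trial, batch or phase, at an expulsion, or at a change of level. There are at most $NG\lesssim V$ trials, $\lesssim Ur_1^2$ batches and phases, at most $h$ expulsions, and $\lesssim N\log L$ changes of level. □

### C. Unknown Target Reward

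No machine, honest or not, can have conditional mean reward above $\mu^*$. A target that is too high will therefore be missed, which lets us search for $\mu^*$.

The procedure $\mathrm{Test}(\theta,\epsilon)$ runs $\mathrm{Target}(\theta,L)$ afresh, with

$$L=\Big\lceil\max\big\{V^2,\ C_1^2V/(h\epsilon)^2\big\}\Big\rceil.$$

It stops and *rejects* as soon as $D_t>\epsilon hL$, and *accepts* if this does not happen within $L$ rounds. Let $\epsilon_r=\frac14(3/4)^r$, and let $r_2$ be the least $r\ge0$ with $\epsilon_r\le\sqrt{V/n}/h$.

> **Algorithm 3: Search**
>
> 1. Set $a_0=0$.
> 2. For $r=0,\dots,r_2-1$, run $\mathrm{Test}(a_r+3\epsilon_r,\epsilon_r)$ a total of $\nu_r=8(r_2-r)+1$ times. Set $a_{r+1}=a_r+\epsilon_r$ if most runs accept, and $a_{r+1}=a_r$ otherwise.
> 3. For $j=0,1,2,\dots$, run $\mathrm{Test}\big((a_{r_2}-j\epsilon_{r_2})_+,\ \epsilon_{r_2}\big)$.
>
> Change configurations by Lemma 4, discarding the rewards obtained during a change. Stop after $n$ rounds.

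**Theorem 9.** *For all $n\ge2$, all means, all sets $\mathcal H$ of size $h$ and all attacks, Algorithm 3 with the local policies of Lemma 4 satisfies*

$$R_n\le C\sqrt{nV}+ChV^2\log^4n,$$

*where $C$ is a universal constant.*

*Proof.* If $n<V^2$, then $R_n\le hV^2$. Assume $n\ge V^2$. Then $\epsilon_{r_2}\ge\sqrt{V/n}/(2h)$, $r_2\lesssim\log n$, and every test has $L\lesssim n$. For the analysis, let the algorithm continue beyond the horizon, with the attack extended arbitrarily. Given any past, a test has three properties.

(a) If $\theta\le\mu^*$, it accepts with probability at least $3/4$. This follows from Corollary 8, since $\epsilon hL\ge C_1\sqrt{VL}$.

(b) If $\theta\ge\mu^*+2\epsilon$, acceptance requires $\sum(X-\mu^*)\ge\epsilon hL$. By Lemma 2, this has probability at most $e^{-2\epsilon^2hL}\le e^{-2V/h}<1/4$.

(c) The sum of $\mu^*-X$ over its first $t$ rounds is at most $\epsilon hL+h+ht(\mu^*-\theta)_+$.

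The intervals $I_r=[a_r,a_r+4\epsilon_r]$ are nested, and $I_0=[0,1]$. By (a), (b) and Lemma 2,

$$\mathbb P(\mu^*\in I_r\setminus I_{r+1})\le e^{-\nu_r/8}\le e^{-(r_2-r)}.$$

Summing over the stage at which $\mu^*$ is lost, we obtain for $r\le r_2$

$$\mathbb E|a_r-\mu^*|\le4\epsilon_r+\sum_{l<r}4\epsilon_le^{-(r_2-l)}\lesssim\epsilon_r. \tag{8}$$

By (c) and (8), the regret of line 2 is

$$\lesssim\sum_{r<r_2}\nu_r\Big(\frac V{h\epsilon_r}+hV^2\Big)\lesssim\sqrt{nV}+hV^2\log^2n.$$

In line 3 we have $L\ge n$, so the horizon is reached by the end of the first accepting test. Let $Z$ be the number of tests in line 3 up to and including that one. By (a) and (8), $\mathbb EZ\lesssim1+\mathbb E|a_{r_2}-\mu^*|/\epsilon_{r_2}\lesssim1$. By (c), the regret of line 3 is at most

$$\mathbb E\Big[Z(\epsilon_{r_2}hL+h)+hn\big(|a_{r_2}-\mu^*|+Z\epsilon_{r_2}\big)\Big]\lesssim\sqrt{nV}.$$

Finally, the expected number of tests is $\lesssim\log^2n$. Each changes configuration $\lesssim V\log^2n$ times, and by Lemma 4 each change costs at most $h^2K\le hV$. □

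## IV. Regret Lower Bounds

**Theorem 10.** *There is a universal constant $c>0$ for which the following hold, even if the agent chooses the commands directly.*

*(i) For $n\ge NK$, $R_n^*\ge c\sqrt{nV_-}$.*

*(ii) Fix means with a unique best arm and $0<\mu^*<1$, and put $\sigma^2=\mu^*(1-\mu^*)$. For all sufficiently large $n$ and all policies, even ones that know the means, some $\mathcal H$ and some attack give $R_n\ge c\,\sigma m\sqrt{n\log(N/m)}$.*

*Proof.* Write $\mathrm{kl}$ for the binary relative entropy. We use the chain rule and the data-processing inequality $\mathrm{kl}(\mathbb EY,\mathbb E'Y)\le D(\mathbb P\|\mathbb P')$ for $Y\in[0,1]$; see [16]. We also use

$$\mathrm{kl}(\mu^*-\epsilon,\mu^*)\le\epsilon^2/\sigma^2,\qquad x\le2x'+2\,\mathrm{kl}(x',x). \tag{9}$$

The second inequality follows from $\mathrm{kl}(x',x)\ge(x-x')^2/(2x)$ for $x\ge x'$.

In the *flat instance*, $\mu^*=1/2$ and all other arms have mean $1/2-\epsilon$. A *dead* machine always pulls a suboptimal arm. In any instance whose gaps are at least $\epsilon$, a *degraded* machine obeys every command except $k^*$. It replaces $k^*$ by a suboptimal arm with the probability that lowers the mean to $\mu^*-\epsilon$. Each pull of a dead or degraded machine costs at least $\epsilon$.

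*Attack 1: hiding the best arm.* Take the flat instance with $\epsilon=\sqrt{NK/n}/(8h)$. Draw $k^*$ and $\mathcal H$ uniformly, and let the corrupted machines be dead. Let $Y$ be the fraction of the $hn$ pulls in which an honest machine has the command $k^*$.

Under the law $\mathbb P'$ in which all machines are dead, the history is independent of $(k^*,\mathcal H)$. Thus $\mathbb E'Y=h/(NK)\le1/2$, and $D(\mathbb P'\|\mathbb P)\le4\epsilon^2hn\,\mathbb E'Y=1/16$. Pinsker's inequality gives $\mathbb EY\le3/4$. The average regret is at least

$$\epsilon hn/4=\sqrt{NKn}/32. \tag{10}$$

*Attack 2: covert degradation, for $h>N/256$.* This refines the low-probability-of-detection attack of [1]. Put

$$m'=\min\{m,\lceil h/2\rceil\},\qquad y=\frac m{m+h/2},\qquad \epsilon^2=\frac{\sigma^2}n\,\mathrm{kl}\Big(\frac{1+y}2,y\Big).$$

Draw a uniform set $\mathcal D$ of $m'-1$ machines and a uniform machine $i\notin\mathcal D$. Under $\mathbb P$, the machines in $\mathcal D\cup\{i\}$ are degraded. Under $\mathbb P'$, only those in $\mathcal D$ are. All other machines obey their commands.

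Let $Y$ be the fraction of rounds in which $i$ is idle. Under $\mathbb P'$, the history is independent of $i$ given $\mathcal D$, so $\mathbb E'Y\le m/(N-m'+1)\le y$. Since $D(\mathbb P\|\mathbb P')\le n\epsilon^2/\sigma^2$, data processing gives $\mathbb EY\le(1+y)/2$. Under $\mathbb P$, machine $i$ is uniform in the degraded set, given that set and the history. The average regret is therefore at least $\epsilon m'n(1-y)/2$.

Now $m'\ge m/512$ and $1-y\ge1/512$. Moreover,

$$\mathrm{kl}\Big(\frac{1+y}2,y\Big)\ge\max\Big\{\frac{(1-y)^2}2,\ \frac12\log\frac1y-\log2\Big\}\gtrsim\log\frac1y\ge\frac12\log\frac Nm.$$

The regret is thus $\gtrsim\sigma m\sqrt{n\log(N/m)}$, which proves (ii) for $h>N/256$.

For (i), take $\mu^*=1/2$ and all other means $0$. The attack is feasible because $\epsilon^2\le(\log N)/(4n)\le1/4$. In this range $V_-\lesssim NK+m^2\log(N/m)$, so together with (10) this proves (i).

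*Attack 3: decoys, for $h\le N/256$.* Put

$$\rho=\frac{8h}N\le\frac1{32},\qquad J=1+\Big\lfloor\log_2\min\Big\{K,\frac1{2\rho}\Big\}\Big\rfloor,\qquad n_0=\Big\lfloor\frac nJ\Big\rfloor,\qquad \epsilon^2=\frac{\sigma^2}{64\rho n_0}.$$

Use the flat instance, for which $\sigma^2=1/4$; since $n_0\ge N$, we have $\epsilon\le1/2$. Divide the first $Jn_0$ rounds into $J$ epochs of length $n_0$.

Fix a set $\mathcal C_1$ of $2^{J-1}$ commands. Let $\mathcal C_{e+1}$ be a uniformly random half of $\mathcal C_e$, and let $k^*$ be the only element of $\mathcal C_J$. Independently, each machine receives the *type* $k$ with probability $\rho$ for each $k\in\mathcal C_1$. With the remaining probability, which is at least $1/2$, it has no type.

Machines of type $k^*$ obey their commands. In epoch $e$, any other machine pulls $k^*$ if its command equals its type and lies in $\mathcal C_e$, and pulls a suboptimal arm otherwise. Call a pull in epoch $e$ *good* if the command equals the machine's type and lies in $\mathcal C_e$. Good pulls have mean $\mu^*$ and all others have mean $\mu^*-\epsilon$. In particular, the history through epoch $e$ reveals nothing about later halvings.

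Let $T_{ik}^e$ be the number of commands $k$ on machine $i$ in epoch $e$. Fix $i$, $e$ and $k\in\mathcal C_1$, and condition on $k\in\mathcal C_e$. Let $\mathbb P^1$ be the law given also that $i$ has type $k$, and $\mathbb P^0$ the law given also that $i$ has no type. Through epoch $e$, the chain rule gives $D(\mathbb P^0\|\mathbb P^1)\le(\epsilon^2/\sigma^2)\sum_{e'\le e}\mathbb E^0T_{ik}^{e'}$. Applying (9) to the means of $T_{ik}^e/n_0$ yields

$$\mathbb E^1T_{ik}^e\le2\,\mathbb E^0T_{ik}^e+\frac1{32\rho}\sum_{e'\le e}\mathbb E^0T_{ik}^{e'}.$$

Machine $i$ has no type with probability at least $1/2$, and each later halving keeps $k$ with probability $1/2$. Hence, for $e'\le e$,

$$\mathbb P(k\in\mathcal C_e)\,\mathbb E^0T_{ik}^{e'}\le2\,\mathbb E\big[T_{ik}^{e'}\,1(k\in\mathcal C_e)\big]\le2\cdot2^{e'-e}\,\mathbb ET_{ik}^{e'}.$$

Since $\sum_{i,k}T_{ik}^{e'}\le hn_0$, the expected number of good pulls in epoch $e$ is

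$$\sum_{i,k}\rho\,\mathbb P(k\in\mathcal C_e)\,\mathbb E^1T_{ik}^e\le hn_0\Big(4\rho+\frac18\Big)\le\frac{hn_0}4.$$

The environment is admissible if at least $h$ machines have type $k^*$, since any $h$ of them can be declared honest. Their number is binomial with mean $8h$, so by Chebyshev's inequality this fails with probability at most $8/49<1/6$. Some admissible environment therefore has regret at least

$$\Big(\frac34-\frac16\Big)\epsilon hJn_0\gtrsim\sigma\sqrt{hNJn}. \tag{11}$$

We have $J\gtrsim\log\min\{K,2N/h\}$ and $m^2\log(N/m)\le hN$. Thus (10) and (11) prove (i).

For (ii), repeat the argument on the given instance with $J=1$ and $\mathcal C_1=\{k^*\}$, letting the machines with no type be degraded. The laws $\mathbb P^0$ and $\mathbb P^1$ again differ only on the command $k^*$ at machine $i$, and every pull that is not good costs at least $\epsilon$. So (11) holds with $J=1$. □

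**Corollary 11.** *Let $s=\min\{m,h\}$. Then*

$$\frac V{V_-}\le2+\frac{\log\min\{K,s\}}{\log(N/s)}.$$

*Hence $R_n^*=\Theta(\sqrt{nV})$ for large $n$ if $K$ is bounded, or if $s\le N^{1-\delta}$ for a fixed $\delta>0$.*

*Proof.* If $K\le2N/h$, then $V=V_-$. Otherwise,

$$V_-\ge NK+ms\log\frac{2N^2}{mh}\ge NK+ms\log\frac Ns.$$

Since $s\log(K/s)\le K$, we also have $V-V_-\le ms\log K\le NK+ms\log\min\{K,s\}$. □

**Remark 1** (Fixed gaps)**.** *Part (ii) concerns the setting of [1], and it is tight when $\mu^*$ is bounded away from $0$ and $1$. Let each machine try each arm $\lceil n^{1/3}\rceil$ times and then keep its empirically best command. Afterwards, let the agent select machines by the algorithm of [4, Theorem 3]. Its regret against the fixed set $\mathcal H$ is $O(\sqrt{hNn})$ for $h\le N/2$ and $O(m\sqrt{n\log(N/m)})$ otherwise.*

Our last result shows that no improvement of CT-UCB within the clock-free class can achieve (1) in general, whatever selection rule is used.

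**Theorem 12.** *Let $n\ge NK$. For all clock-free local policies and every selection policy, some environment gives $R_n\gtrsim\sqrt{hNKn}$.*

*Proof.* Use the flat instance with $k^*$ uniform, where each machine is either obedient or dead. The successive commands and rewards of a clock-free machine form a stream that can be generated in advance. Given $k^*$, the streams of different machines are independent.

Compare the laws of the first $n_0$ terms of a machine's stream when it is dead and when it is obedient. Averaged over $k^*$, their relative entropy is at most $4\epsilon^2n_0/K$. Their average total variation distance is thus at most $\eta\triangleq\sqrt{2\epsilon^2n_0/K}$.

Suppose that $h>N/10^4$. Fix $h$ obedient machines, and take $n_0=n$ and $\epsilon^2=K/(32n)$. The expected fraction of commands $k^*$ among the first $n$ terms of an obedient stream is at most $1/K+\eta\le3/4$. The average regret is at least $\epsilon hn/4\gtrsim\sqrt{hNKn}$.

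Suppose that $h\le N/10^4$. Make each machine obedient independently with probability $\rho=8h/N$. Take $n_0=\lceil16\rho n\rceil\le17\rho n$ and $\epsilon^2=K/(8192n_0)$, so that $\eta=1/64$. Let $T_i$ be the number of times machine $i$ is selected. The event $T_i>n_0$ depends on stream $i$ only through its first $n_0$ terms, so

$$\mathbb P(T_i>n_0\mid i\text{ obedient})\le\mathbb P(T_i>n_0\mid i\text{ dead})+\eta\le2\,\mathbb P(T_i>n_0)+\eta.$$

Also, $\sum_i\mathbb P(T_i>n_0)\le hn/n_0$. The expected number of pulls of obedient machines is therefore at most

$$\rho Nn_0+\frac{2\rho hn^2}{n_0}+\rho Nn\eta\le\frac38hn.$$

As before, fewer than $h$ machines are obedient with probability less than $1/6$. Some admissible environment thus has regret at least $(\frac58-\frac16)\epsilon hn\gtrsim\sqrt{hNKn}$. □
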